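# Semilinear multistate systems with a dense set of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking problems with an $L^\sigma$ cost, $2\le\sigma<3$, for the Dirichlet problem $-\Delta y+\phi(y)=u$ in dimension three. Feasible problems that are coercive in the control have a solution when the nonmonotone part of $\phi$ is $o(|t|^{1+2\sigma/3})$. We construct a smooth $\phi$, exceeding this growth by at most a power of the logarithm, such that in a cube the states of every bounded control are dense in $L^\sigma$. In a $C^2$ domain we obtain the same conclusion for generic controls.

**Key words.** Optimal control, multistate systems, semilinear elliptic equations, nonexistence, critical growth, spike solutions.

**AMS subject classification.** 49J20, 35J61, 35B33.

## 1. Introduction

This paper examines how nonmonotone a semilinear elliptic equation can be before its optimal control problems cease to have solutions. Since one control may have many states, compactness has to come from the cost functional. We show that, as soon as this mechanism is exceeded by a logarithmic factor, the state equation may impose no restriction at all on what can be tracked.

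The control of such systems goes back to Lions [9]. Bonnans and Casas [3, Theorem 1] proved existence for an $L^\sigma$ cost, with state constraints, when the nonlinearity is the sum of a nondecreasing function and a term of growth $|t|^{\sigma/2}$. Casas, Kavian and Puel [5] treated an exponential nonlinearity. Recently Vexler [12] obtained existence for the quadratic cost when the derivative of the nonlinearity is bounded below.

In dimension three a routine interpolation raises the exponent $\sigma/2$ to any number below $1+2\sigma/3$. For the quadratic cost this replaces $1$ by any exponent below $7/3$. Our main result is that, for $2\le\sigma<3$, this limit is sharp in a strong sense. Just beyond it there is one smooth function $\phi$, independent of $x$, such that in a cube the solutions of
$$-\Delta y+\phi(y)=u,\qquad y|_\Gamma=0,$$
are dense in $L^\sigma$ for every $u\in L^\infty$, including $u=0$. In a given $C^2$ domain there is such a $\phi$ for a residual set of controls in $L^2$. We know of no earlier autonomous semilinear Dirichlet problem with a dense set of solutions. The statement recalls Rubel's universal ordinary differential equation [11], although the mechanism is different.

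Our states contain many thin spikes, which act as point charges. Because $\phi$ does not depend on $x$, the charges must be in electrostatic equilibrium, and this is the main difficulty. We overcome it by showing that a chain of alternating charges joining opposite faces behaves as a rigid rod, and that three such rods can lock one another near any prescribed point. The reduction of a spike problem to a balance of forces follows the method of Floer and Weinstein [6]. Alternating chains appear in Ackermann, Clapp and Pacella [1], and balanced networks of chains in Ao, Musso, Pacard and Wei [2]. In those two works the interactions decay exponentially, whereas here the long range field is what approximates the target.

Section 2 states the problem and the existence result. Section 3 proves the density theorem, and section 4 applies it to control problems.

## 2. Formulation of the control problem

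Let $\Omega\subset\mathbb R^3$ be either the cube $(0,1)^3$ or a bounded connected open set of class $C^2$, with boundary $\Gamma$. Both cases are covered by [3] (see Remark 1 there). Put $Y=H^2(\Omega)\cap H^1_0(\Omega)$. Then $A=-\Delta$ is an isomorphism of $Y$ onto $L^2(\Omega)$, and $Y$ embeds compactly in $C_0(\Omega)$. We write $\|\cdot\|_p$ for the $L^p$ norm.

Given $\phi\in C^1(\mathbb R)$ and $u\in L^2(\Omega)$, let $\mathcal S(u)$ be the set of $y\in Y$ satisfying
$$-\Delta y+\phi(y)=u. \tag{2.1}$$
Let $K\subset L^2(\Omega)$ and $Y_{ad}\subset C_0(\Omega)$ be nonempty, closed and convex. Let $\sigma\ge2$, $N\ge0$ and $y_d\in L^\sigma(\Omega)$. The problem is
$$\min\ J(y,u)=\frac1\sigma\|y-y_d\|_\sigma^\sigma+\frac N2\|u\|_2^2\quad\text{s.t. } u\in K,\ \ y\in\mathcal S(u)\cap Y_{ad}. \tag{P}$$
We set $q=1+2\sigma/3$ and consider, as in [3], decompositions
$$\phi=\phi_1+\phi_2,\qquad \phi_1,\phi_2\text{ continuous},\quad\phi_1\text{ nondecreasing}. \tag{2.2}$$

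**Theorem 1.** *Assume (2.2).*

*(i) Suppose that $\phi_2(t)=o(|t|^q)$ as $|t|\to\infty$, that (P) is feasible, and that $N>0$ or $K$ is bounded. Then (P) has a solution.*

*(ii) If $\phi_2(t)=O(|t|^q)$ as $|t|\to\infty$, then $\mathcal S(u)$ is nowhere dense in $L^\sigma(\Omega)$ for every $u\in L^2(\Omega)$.*

*Proof.* We may assume $\phi_1(0)=0$. Then $\int_\Omega\phi_1(y)\Delta y\le0$, so every state satisfies $\|\Delta y\|_2\le\|u\|_2+\|\phi_2(y)\|_2$. The Gagliardo–Nirenberg inequality [10] gives
$$\|v\|_{2q}^q\le C\|v\|_\sigma^{q-1}\|\Delta v\|_2,\qquad v\in Y. \tag{2.3}$$
In case (i) we have $|\phi_2(t)|\le C_\varepsilon+\varepsilon|t|^q$ for each $\varepsilon>0$. A minimizing sequence is bounded in $L^\sigma\times L^2$, hence in $Y\times L^2$ by (2.3). A weak limit point is feasible by the compact embedding, and optimal by lower semicontinuity.

In case (ii), apply (2.3) to $y-y_0$, with $y_0\in Y$ fixed:
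$$\|\Delta(y-y_0)\|_2\le C(u,y_0)+C_1\|y-y_0\|_\sigma^{q-1}\|\Delta(y-y_0)\|_2 .$$
Here $C_1$ does not depend on $y_0$. Thus the states lying in an $L^\sigma$ ball of a fixed small radius about $y_0$ form a relatively compact set, and (ii) follows. □

## 3. Density of the states

This section is devoted to the following result.

**Theorem 2.** *Let $2\le\sigma<3$. There is an odd function $\phi\in C^\infty(\mathbb R)$, depending on $\Omega$ and $\sigma$ and vanishing on $[-1,1]$, which has a decomposition (2.2) with*
$$|\phi_2(t)|\le C|t|^{q}\log^4(2+|t|),\qquad|\phi(t)|\le C|t|^3\log^4(2+|t|), \tag{3.1}$$
*and has the following properties.*

*(i) $\mathcal S(u)$ is dense in $L^\sigma(\Omega)$ for all $u$ in a dense $G_\delta$ subset of $L^2(\Omega)$.*

*(ii) If $\Omega$ is the cube, $\mathcal S(u)$ is dense in $L^\sigma(\Omega)$ for every $u\in L^\infty(\Omega)$.*

**Remark 1.** By Theorem 1(ii), the logarithmic factor in the bound on $\phi_2$ cannot be dropped, though we do not claim that its exponent is optimal. The second bound in (3.1) shows that $\phi$ stays well below the Sobolev critical growth $|t|^5$.

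**Remark 2.** The statement is false for $\sigma>3$. In that case $q<\sigma$, and the $L^1$ estimate for monotone equations [4] gives, with $\phi_1(0)=0$,
$$\|\Delta y\|_1\le2\|u-\phi_2(y)\|_1\le C(u)(1+\|y\|_\sigma^\sigma).$$
The states in a ball of $L^\sigma$ are then relatively compact in $L^1$, so they cannot be dense in that ball. We leave open the case $\sigma=3$, and the validity of (ii) in smooth domains.

From now on $2\le\sigma<3$. Let $G$ be the Green function of $\Omega$, normalized by $-\Delta G(\cdot,p)=4\pi\delta_p$, and write $G\mu=\int G(\cdot,p)\,d\mu(p)$. Since $0\le G(x,p)\le|x-p|^{-1}$, the map $p\mapsto G(\cdot,p)$ is bounded and continuous from $\Omega$ into $L^\sigma(\Omega)$. Taking Riemann sums in the Green representation of test functions, we see that
$$\text{the finite sums }\sum_\nu Q_\nu G(\cdot,p_\nu)\text{ are dense in }L^\sigma(\Omega). \tag{3.2}$$

Put $X_M=\{h\in Y:\|\Delta h\|_\infty\le M\}$. By the $W^{2,12}$ estimate [7], used after odd reflection in the case of the cube, $X_M$ is bounded in $C^{1,3/4}(\bar\Omega)$. We give it the $C^1$ topology, which coincides on $X_M$ with the uniform one.

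### 3.1. The spikes

We need one nonlinearity that admits two different spikes. We write $r=|x|$.

**Lemma 1.** *There exist $F\in C^\infty(\mathbb R)$, with $F(s)=0$ for $s\le1$ and $F(s)=s$ for large $s$, numbers $1=\alpha_1>\alpha_2>0$, and smooth radially decreasing functions $U_1,U_2$ such that*
$$-\Delta U_i+U_i=F(U_i)\ \text{ in }\mathbb R^3,\qquad U_i=\alpha_ie^{-r}/r\ \text{ for }r\ge1 .$$
*Moreover, the kernel of $-\Delta+1-F'(U_i)$ in $H^1(\mathbb R^3)$ is spanned by the components of $\nabla U_i$.*

*Proof.* We first explain how to complete a profile. Let $U$ be smooth on $[r_0,\infty)$, where $0<r_0<1$, with $U'<0$ and $U=\alpha e^{-r}/r$ for $r\ge1$. Extend it smoothly so that $U'<0$ for all $r>0$ and $U'=-2r$ on some interval $[0,r_*]$, $r_*<r_0$. The relation $F(U)=U-\Delta U$ defines a smooth $F$ on $(0,U(0)]$, equal to $s+6$ near $U(0)$.

The potential $V=1-F'(U)$ vanishes for $r<r_*$, and
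$$\Delta_1U'=VU',\qquad\text{where }\Delta_1=\partial_r^2+2r^{-1}\partial_r-2r^{-2}.$$
Having one sign, $U'$ is the ground state of $-\Delta_1+V$. Hence spherical harmonics of degree one contribute only $\nabla U$ to the kernel of $-\Delta+V$, and those of higher degree contribute nothing.

To remove a radial kernel, take $0\le\chi\in C_c^\infty(0,r_*)$, $\chi\ne0$, and replace $U$ by $U_\tau=U-\tau\int_r^\infty\chi$. The new potential satisfies $V_\tau-V=\tau\Delta_1\chi/U_\tau'$. Suppose that for every small $\tau\ge0$ there is a radial kernel element $z_\tau$, normalized to equal $e^{-r}/r$ for $r\ge1$. Then $z_\tau\to z_0$ on the support of $\chi$, where $z_0$ is a nonzero constant. Divide the identity $\int(V_\tau-V)z_\tau z_0r^2dr=0$ by $\tau$ and let $\tau\to0$. We obtain
$$0=\int r\Delta_1\chi\,dr=-2\int\chi\, r^{-1}dr,$$
which is false. So some completion has the required kernel.

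Completing $e^{-r}/r$ from $r_0=1/2$ gives $U_1$ and a nonlinearity that vanishes on $(0,1]$. Extend this nonlinearity to a smooth $F_1$ supported in some $[1,s_1]$, with $s_1>U_1(0)$.

For small $\alpha$, let $U$ be the radial solution of $-\Delta U+U=F_1(U)$ on $r>0$ that equals $\alpha e^{-r}/r$ for $r\ge\alpha$. For $r<\alpha$, as long as $U>0$,
$$-r^2U'(r)=\alpha e^{-\alpha}(1+\alpha)+\int_r^\alpha s^2(U-F_1(U))\,ds\ge\frac\alpha2-\alpha^3\|F_1\|_\infty\ge\frac\alpha4 .$$
Thus $U'<0$ everywhere and $U\to\infty$ as $r\to0$. Complete $U$ from a radius at which $U>s_1$. This gives $U_2$ and a function $F$ that agrees with $F_1$ up to $s_1$. Finally, extend $F$ beyond $U_2(0)$ in the required way. □

Let $m$ be a large even integer. Below, $C$ denotes constants independent of $m$, and $m^C$ denotes a fixed power of $m$. Set
$$L=m^{3/5},\qquad\Lambda=e^L,\qquad\lambda=\Lambda^{\sigma/(3-\sigma)}\ge\Lambda^2,\qquad b=\lambda m^{-1}\log m .$$
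Fix a smooth convex function $H$ with $H(t)=t_+$ for $|t|\ge1$. Define odd functions $\Psi$ and $\psi_m$ by
$$\Psi(t)=\Lambda^{-1/2}H\big(\Lambda^{1/2}(t-1)\big)-\Lambda F\Big(\frac{t-1}\Lambda\Big),\qquad\psi_m(t)=b\lambda^2\Psi(t/b)\qquad(t\ge0).$$
We have $|\Psi'|\le C$ and $|\Psi''|\le C\Lambda^{1/2}$. The function $\psi_m$ is smooth and compactly supported. It vanishes for $|t|\le3b/4$, is nondecreasing on $[0,b\Lambda]$, and satisfies $|\psi_m(t)|\le C\lambda^2|t|$.

Since $\lambda\le mb$ and $\lambda^{3/\sigma}=\lambda\Lambda$, we have $\lambda^2\le m^2b^2$ and $\lambda^2\le m^2(b\Lambda)^{q-1}$. Also $m^2=L^{10/3}\le\log^4(3b/4)$. Consequently, for $0\le s\le t$,
$$|\psi_m(t)|\le Ct^3\log^4(2+t),\qquad\psi_m(s)-\psi_m(t)\le Ct^q\log^4(2+t). \tag{3.3}$$

Define $R_i$ by $\sinh R_i=\alpha_i\Lambda$. Then $R_i=L+O(1)$ and $R_1-R_2\to\log(1/\alpha_2)$. Put
$$w_i=1+\Lambda U_i-e^{-R_i}\frac{\sinh r}r\quad(r\le R_i),\qquad w_i=\frac{R_i}r\quad(r\ge R_i).$$
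For $1\le r\le R_i$ this reads $w_i=1+\sinh(R_i-r)/r$. Hence $w_i$ is $C^1$ and
$$-\Delta w_i+(w_i-1)_+=\Lambda F(U_i).$$
Smoothing the positive part causes an error $O(\Lambda^{-1/2})$, confined to the shell $|r-R_i|\le2R_i\Lambda^{-1/2}$. Replacing $U_i$ by $(w_i-1)/\Lambda$ on the right causes an error $O(\Lambda^{-1})$, confined to the unit ball. From this and the formula for $w_i$,
$$\|-\Delta w_i+\Psi(w_i)\|_2\le m^C\Lambda^{-3/4},\qquad\|\Delta w_i\|_1+\|w_i-R_i/r\|_\sigma\le C\Lambda. \tag{3.4}$$

Let $D=B(0,3L)$ and $Z_i=\mathbf 1_{B(0,1)}\nabla U_i$. For $f\in L^2(D)$, extended by zero, let $\mathcal Nf=f*(4\pi r)^{-1}$.

**Lemma 2.** *For large $m$ and every $\ell\in L^2(D)$ there is a unique $(f,\beta)\in L^2(D)\times\mathbb R^3$ such that*
$$f+\Psi'(w_i)\mathcal Nf=\ell+\beta\cdot Z_i,\qquad\int Z_i\,\mathcal Nf=0 .$$
*It satisfies $\|f\|_2\le CL\|\ell\|_2$.*

*Proof.* We omit the index $i$. Write $\Psi'(w)=P-Q$, with $P=H'(\Lambda^{1/2}(w-1))$. Then $0\le P\le1$, $P=1$ for $r\le R-1$, and $P=0$ outside $D$. The function $Q$ vanishes for $r\ge1$ and tends uniformly to $F'(U)$. The function $\zeta=\mathcal Nf$ solves
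$$-\Delta\zeta+(P-Q)\zeta=\ell+\beta\cdot Z\quad\text{in }\mathbb R^3 .$$
Put $\|\zeta\|_*^2=\int(|\nabla\zeta|^2+P\zeta^2)$. The matrix $\int Z\otimes\nabla U$ is a positive multiple of the identity, so testing with a fixed cutoff of $\nabla U$ gives $|\beta|\le C(\|\zeta\|_*+\|\ell\|_{6/5})$.

We claim that $\|\zeta\|_*\le C\|\ell\|_{6/5}$. Otherwise, along a sequence $m\to\infty$, we have $\|\zeta\|_*=1$ and $\|\ell\|_{6/5}\to0$. Testing with $\zeta$ gives $\int Q\zeta^2\to1$. A subsequence therefore converges locally to some nonzero $\zeta_\infty\in H^1(\mathbb R^3)$ with
$$(-\Delta+1-F'(U))\zeta_\infty=\beta_\infty\cdot Z,\qquad\int Z\zeta_\infty=0 .$$
Testing with $\nabla U$ gives $\beta_\infty=0$. Lemma 1 then gives $\zeta_\infty=0$, a contradiction.

Since $\|\ell\|_{6/5}\le CL\|\ell\|_2$ and $\Psi'(w)^2\le CP$, the estimate on $f$ follows from the equation. The system is a compact perturbation of the identity on $L^2(D)\times\mathbb R^3$, so uniqueness implies existence. □

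Outside a very small ball, $bw_i(\lambda x)$ is the potential of the point charge $bR_i/\lambda$. We denote these two charges by $c$ and $c-\gamma$. Thus
$$c\asymp m^{-2/5}\log m,\qquad\gamma\asymp m^{-1}\log m .$$
A *configuration* is a family $\mathbf x=(x_a)$ of at most $Cm$ points of $\Omega$, at distance at least $1/(4m)$ from one another and from $\Gamma$, carrying charges $c_a=s_abR_{i(a)}/\lambda$. Here $s_a=\pm1$ and $i(a)\in\{1,2\}$. Given $h\in X_M$, the potential acting on the charge $a$ and the force on it are
$$E_a^0=h+\sum_{a'}c_{a'}G(\cdot,x_{a'})-\frac{c_a}{|\cdot-x_a|},\qquad\mathcal F_a^0=c_a\nabla E_a^0(x_a).$$

We now replace the charges by spikes. Let $\mathcal Q$ be the set of families $f=(f_a)$ in $L^2(D)$ with $\|f_a\|_2\le\Lambda^{-2/3}$ for all $a$. For $f\in\mathcal Q$ define
$$v_a=s_ab\,(w_{i(a)}+\mathcal Nf_a)(\lambda(\cdot-x_a)),\qquad\rho_a=-\frac{\Delta v_a}{4\pi},\qquad S=\sum_aG\rho_a\in Y,$$
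$$E_a=S+h-v_a,\qquad\tilde E_a=s_ab^{-1}E_a(x_a+\cdot/\lambda),\qquad\mathcal F_a=\int\rho_a\nabla E_a .$$
The density $\rho_a$ vanishes outside $B_a=B(x_a,3L/\lambda)$. Note that $S$ does not depend on $h$. Finally, with $w=w_{i(a)}$, let $(T_a,\beta_a)$ be the solution given by Lemma 2 for
$$\ell_a=\Delta w+\Psi'(w)\mathcal Nf_a-\Psi(w+\mathcal Nf_a+\tilde E_a).$$

**Lemma 3.** *Fix $M$. The following statements hold for large $m$, uniformly in the configuration, in $f\in\mathcal Q$ and in $h\in X_M$.*

*(i) $\|S-\sum_ac_aG(\cdot,x_a)\|_\sigma\to0$ as $m\to\infty$. Also $|\mathcal F_a|\le m^C$ and $|\mathcal F_a-\mathcal F_a^0|\le m^{-2}$.*

*(ii) $T=(T_a)$ belongs to $\mathcal Q$. For fixed $m$ and fixed charges, $S$, $\mathcal F$ and $T$ are continuous in $(\mathbf x,f,h)$, and $T$ has relatively compact range.*

*(iii) If $T=f$, then $\|-\Delta S+\psi_m(S+h)\|_2\le\Lambda^{-1}\max_a|\mathcal F_a|$.*

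*Proof.* (i) Write $\rho_a=\rho_a^0+\rho_a^1$, the two parts coming from $w$ and $\mathcal Nf_a$. The first is radial about $x_a$ and has integral $c_a$. We have $\|\rho_a^0\|_1\le C\Lambda$ and $\|\rho_a^1\|_1\le m^C\Lambda^{-2/3}$. By the mean value property,
$$G\rho_a^0-c_aG(\cdot,x_a)=s_ab\,(w-R_{i(a)}/r)(\lambda(\cdot-x_a)).$$
These functions have disjoint supports. By (3.4), each has $L^\sigma$ norm at most $Cb\Lambda\lambda^{-3/\sigma}=Cm^{-1}\log m$, so their sum has norm $O(m^{1/\sigma-1}\log m)$. Since $\|G\rho_a^1\|_\sigma\le C\|\rho_a^1\|_1$, the first assertion follows.

On $B(x_a,1/(8m))$ the functions $E_a^0-h$ and $E_a-E_a^0$ are harmonic. The kernels that define them are bounded by $Cm$, and only the densities $\rho^1_{a'}$ contribute to the second function. They are therefore bounded by $m^C$ and $m^C\Lambda^{-2/3}$ respectively. Interior estimates yield
$$\|E_a\|_{C^{1,3/4}(\bar B_a)}\le m^C,\qquad|\nabla E_a(x_a)-\nabla E_a^0(x_a)|\le m^C\Lambda^{-2/3}. \tag{3.5}$$
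Hence $|\mathcal F_a^0|\le m^C$ and
$$|\mathcal F_a-\mathcal F_a^0|\le m^C(\Lambda\lambda^{-3/4}+\Lambda^{-2/3})\le m^C\Lambda^{-1/2}.$$

(ii) By (3.5), $\|\tilde E_a\|_{C^1(\bar D)}\le m^C\Lambda^{-2}$. Also $\|\mathcal Nf_a\|_\infty\le m^C\Lambda^{-2/3}$. Taylor's formula and (3.4) give
$$\|\ell_a\|_2\le m^C\big(\Lambda^{-3/4}+\Lambda^{-2}+\Lambda^{1/2}\Lambda^{-4/3}\big),$$
so $T\in\mathcal Q$ by Lemma 2. Continuity follows from that of translations in $L^2$. The range of $T$ is relatively compact because $\mathcal Nf_a$ and $\tilde E_a$ stay in compact subsets of $C(\bar D)$.

(iii) Put $y=S+h$ and $\tilde y=w+\mathcal Nf_a+\tilde E_a$. On $\partial D$ we have $\tilde y=1/3+o(1)$, so $|S|\le b/2$ on each $\partial B_a$. By the maximum principle, $|y|<3b/4$ outside the balls, and there $-\Delta S=\psi_m(y)=0$. In $B_a$ the equality $T_a=f_a$ reads
$$4\pi\rho_a+\psi_m(y)=s_ab\lambda^2\,\beta_a\cdot Z_{i(a)}(\lambda(\cdot-x_a)). \tag{3.6}$$

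Multiply (3.6) by $\nabla y=\nabla v_a+\nabla E_a$ and integrate over $B_a$. The term $\psi_m(y)\nabla y$ is the gradient of a function that vanishes near $\partial B_a$. Moreover $\int\rho_a\nabla v_a=0$, since $v_a=\rho_a*r^{-1}$ and $\nabla r^{-1}$ is odd. Thus
$$4\pi\mathcal F_a=b^2\int(\beta_a\cdot Z_{i(a)})\nabla\tilde y .$$
As $\nabla\tilde y=\Lambda\nabla U_{i(a)}+O(1)$ in $L^2(B(0,1))$, we get $|\beta_a|\le Cb^{-2}\Lambda^{-1}|\mathcal F_a|$. The right side of (3.6) then has $L^2$ norm at most $Cb\lambda^{1/2}|\beta_a|\le Cm\Lambda^{-2}|\mathcal F_a|$. Summing over $a$ gives (iii). □

### 3.2. Equilibrium of the charges

In this subsection $\Omega$ is the cube. The next theorem provides configurations that can be brought to equilibrium in any field $h\in X_M$, while their potential stays close to a prescribed function.

**Theorem 3.** *Let $S_0\in L^\sigma(\Omega)$ and $\eta,M>0$. There is an integer $n_0$ with the following property. For every large even $m$ there are $n_0m$ charges, a nonempty compact convex set $\mathcal P\subset(\mathbb R^3)^{n_0m}$ of configurations carrying these charges, and an injective linear map $\mathcal J$ of $(\mathbb R^3)^{n_0m}$ into itself, such that for all $\mathbf x\in\mathcal P$ and $h\in X_M$:*

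*(i) $\|\sum_ac_aG(\cdot,x_a)-S_0\|_\sigma\le\eta$;*

*(ii) $\mathbf x-\mathcal J\mathcal F\in\mathcal P$ for every family of vectors $\mathcal F$ with $\max_a|\mathcal F_a-\mathcal F_a^0(\mathbf x,h)|\le m^{-2}$.*

The proof uses two lemmas. A *rod* is a line parallel to a coordinate axis, together with a signed measure on it that has a continuous, compactly supported density.

**Lemma 4.** *There are three pairwise disjoint rods, with directions $e_1,e_2,e_3$ and measures $\mu_1,\mu_2,\mu_3$ whose masses sum to $1$, such that the function*
$$\mathcal E(z_1,z_2,z_3)=\sum_{k<l}\iint\frac{d\mu_k(x)\,d\mu_l(x')}{|x+z_k-x'-z_l|},\qquad z_k\perp e_k,$$
*has a nondegenerate critical point at $0$.*

*Proof.* In this proof $t$ is the first coordinate and $r$ is the distance to the first axis. Put charges $1,-1,1$ on that axis at $t=-1,0,1$. Their potential $\Phi(r,t)$ satisfies
$$\Phi_r(r,0)=r^{-2}\big(1-2r^3(1+r^2)^{-3/2}\big),$$
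which has a simple positive zero. At that point $\Phi_t=\Phi_{rt}=0$ by symmetry, and $\Phi_{tt}=-\Phi_{rr}\ne0$ by Laplace's equation.

Add a distant translate of these charges along the axis, and mollify along the axis. We obtain a measure $\mu_1$ of mass $2$ whose potential, still called $\Phi$, has two circles of critical points, in distinct planes $t=t_2$ and $t=t_3$. On each circle the Hessian form $\mathcal H$ in the variables $(r,t)$ is nondegenerate, and $\Phi_{rr}\ne0$.

For $\{k,l\}=\{2,3\}$, let $p_k^\pm$ be the points of the circle in the plane $t=t_k$ with radial directions $(e_l\pm e_k)/\sqrt2$. The line through them is parallel to $e_k$ and misses the axis. The function
$$\Phi_k(v)=\Phi(p_k^++v)+\Phi(p_k^-+v),\qquad v\in\mathbb R^3,$$
is critical at $0$. Its Hessian form there is $2\mathcal H(v_l/\sqrt2,v_1)+\Phi_{rr}v_k^2$, which is nondegenerate.

Take $\mu_k=\tau(\delta_{p_k^+}+\delta_{p_k^-})$ for $k=2,3$. Then, in $C^2$ near $0$,
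$$\tau^{-1}\mathcal E=\Phi_2(z_2-z_1)+\Phi_3(z_3-z_1)+O(\tau).$$
The map $(z_1,z_2,z_3)\mapsto(z_2-z_1,z_3-z_1)$ is an isomorphism onto $\mathbb R^6$, because $z_k\perp e_k$. Hence, for small $\tau>0$, $\mathcal E$ has a nondegenerate critical point near $0$. This persists when $\mu_2$ and $\mu_3$ are slightly mollified along their lines. Translate the rods to the critical point and normalize the total mass. □

The second lemma says that an alternating chain resists every deformation except a transverse translation. Fix a coordinate direction $e$ and let $\mathcal R=I-2e\otimes e$. Let $\Xi$ be the space of sequences $\xi:\mathbb Z\to\mathbb R^3$ such that
$$\xi_{j+2m}=\xi_j,\qquad\xi_{1-j}=\mathcal R\xi_j,\qquad\sum_{j=1}^{2m}\xi_j=0,$$
with the norm $\|\xi\|^2=\sum_{j=1}^{2m}|\xi_{j+1}-\xi_j|^2$. Then $|\xi_j|\le\sqrt{2m}\,\|\xi\|$. Restricting to $1\le j\le m$, the space $(\mathbb R^3)^m$ is the direct sum of $\Xi$ and the constant sequences orthogonal to $e$. A family $(\mathcal I_j)_{1\le j\le m}$ of vectors acts on $\Xi$ by $\zeta\mapsto\sum_{j=1}^m\mathcal I_j\cdot\zeta_j$.

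For $x_*\perp e$, $\xi\in\Xi$ and $j\in\mathbb Z$, consider the points and charges
$$x_j=x_*+m^{-1}\big((j-\tfrac12)e+\xi_j\big),\qquad c_j=(-1)^j(c-\gamma\kappa_j), \tag{3.7}$$
where $\kappa_j\in\{0,1\}$ and $\kappa_{j+2m}=\kappa_{1-j}=\kappa_j$. The terms with $j\notin\{1,\dots,m\}$ are exactly the electrostatic images of the others in the planes $x\cdot e=0$ and $x\cdot e=1$. With $\mathcal K=\nabla|x|^{-1}$, the internal forces of the chain are
$$\mathcal I_j=c_j\sum_{l\in\mathbb Z,\ l\ne j}c_l\,\mathcal K(x_j-x_l).$$

**Lemma 5.** *There is a linear bijection $\mathcal B:\Xi\to\Xi'$, with $\|\mathcal B^{-1}\|\le C$, such that for $\|\xi\|\le1/2$*
$$\big\|2c^{-2}m^{-2}\mathcal I-\mathcal B\xi\big\|_{\Xi'}\le C\big(\|\xi\|^2+m^{-1/10}\log m\big).$$
*Moreover, $\sum_{j=1}^m\mathcal I_j$ is parallel to $e$.*

*Proof.* Put $d_n\xi_j=\xi_{j+n}-\xi_j$. Let $\zeta$ belong to $\Xi$ or be a constant orthogonal to $e$. Since $\mathcal I_{1-j}=\mathcal R\mathcal I_j$ and $\mathcal K$ is odd,
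$$\frac2{c^2m^2}\sum_{j=1}^m\mathcal I_j\cdot\zeta_j=\sum_{n\ge1}\sum_{j=1}^{2m}\frac{c_jc_{j+n}}{c^2}\,\mathcal K(ne+d_n\xi_j)\cdot d_n\zeta_j .$$
Constant sequences give the last assertion. For $\zeta\in\Xi$ we use
$$|d_n\xi_j|\le\sqrt n\,\|\xi\|,\qquad\Big(\sum_{j=1}^{2m}|d_n\zeta_j|^2\Big)^{1/2}\le\min(n,2m)\|\zeta\|.$$
As $\gamma/c\le C/L$, replacing $c_jc_{j+n}/c^2$ by $(-1)^n$ changes the double sum by at most
$$CL^{-1}\sqrt m\sum_nn^{-2}\min(n,2m)\|\zeta\|\le Cm^{-1/10}\log m\,\|\zeta\|.$$

Now expand $\mathcal K$ about $ne$. The constant term disappears on summing over $j$. The quadratic remainder contributes at most $C\sum_nn^{-4}n^{5/2}\|\xi\|^2\|\zeta\|\le C\|\xi\|^2\|\zeta\|$. The linear term defines
$$\langle\mathcal B\xi,\zeta\rangle=\sum_{n\ge1}\frac{(-1)^n}{n^3}\sum_{j=1}^{2m}d_n\xi_j\cdot(3e\otimes e-I)\,d_n\zeta_j .$$

We have $\mathcal R\xi\in\Xi$ and $(3e\otimes e-I)\mathcal R=-(I+e\otimes e)$. Using $n^{-3}=\frac12\int_0^1t^{n-1}\log^2t\,dt$ and summing a geometric series, we find
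$$\sum_{n\ge1}\frac{(-1)^{n+1}}{n^3}(1-\cos n\theta)=\frac{1-\cos\theta}2\int_0^1\frac{(1-t)\log^2t\;dt}{(1+t)(1+2t\cos\theta+t^2)}\ge\frac{1-\cos\theta}C .$$
The discrete Fourier transform now gives $\langle\mathcal B\xi,\mathcal R\xi\rangle\ge\|\xi\|^2/C$, which bounds $\mathcal B^{-1}$. □

*Proof of Theorem 3.* We use the following consequences of the method of images. The function $G$ is smooth off the diagonal of $\bar\Omega\times\bar\Omega$, and $|\nabla_pG(x,p)|\le C|x-p|^{-2}$. If $G_e$ is the Green function of the slab $0<x\cdot e<1$, then $G-G_e$ is smooth as long as $p$ stays away from the four faces parallel to $e$.

*Step 1: the rods.* By (3.2), choose $\sum_\nu Q_\nu G(\cdot,p_\nu)$ within $\eta/3$ of $S_0$. We may assume that all $Q_\nu\ne0$ and that any two of the points $p_\nu$ differ in all three coordinates. Map the three rods of Lemma 4 by $x\mapsto p_\nu+\varepsilon x$, and multiply the image measures by $Q_\nu$.

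We obtain $n_0$ rods with measures $\mu_k$. If rod $k$ has direction $e$, write $G_k=G_e$, let $\Pi_k$ be the projection onto $e^\perp$, and let $\mu_k^z$ be the translate of $\mu_k$ by $z_k\in e^\perp$. For $z=(z_k)$ put
$$W_k=h+\sum_{l\ne k}G\mu_l^z+(G-G_k)\mu_k^z,\qquad\Theta_k(z,h)=\Pi_k\int\nabla W_k\,d\mu_k^z .$$

Let $\hat{\mathcal E}$ be the sum over $\nu$ of the functions $Q_\nu^2\mathcal E$, each in its own six variables, and let $\hat{\mathcal H}$ be its Hessian at $0$. Choose $\varrho>0$ so small that, for $|\hat z|\le\varrho$, the translated rods of Lemma 4 stay disjoint and
$$|\hat z-\hat{\mathcal H}^{-1}\nabla\hat{\mathcal E}(\hat z)|\le\varrho/4 .$$
Only the interactions within one triple of rods become singular as $\varepsilon\to0$. Hence, uniformly for $|z|\le\varepsilon\varrho$ and $h\in X_M$,
$$\Theta(z,h)=\varepsilon^{-2}\nabla\hat{\mathcal E}(z/\varepsilon)+O(1).$$
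Put $\mathcal J_0=\varepsilon^3\hat{\mathcal H}^{-1}$. We fix $\varepsilon$ so small that, for all such $z$ and $h$,
$$|z-\mathcal J_0\Theta(z,h)|\le\frac{\varepsilon\varrho}2,\qquad\Big\|\sum_kG\mu_k^z-S_0\Big\|_\sigma\le\frac{2\eta}3 . \tag{3.8}$$
By the choice of the $p_\nu$, we may also assume that all the translated rods are disjoint. We surround them by tubes in $\bar\Omega$, of a fixed width, that are uniformly separated from one another and from the faces parallel to their axes.

*Step 2: the chains.* Replace rod $k$ by the points $x_{k,j}$ and charges $c_{k,j}$, $1\le j\le m$, given by (3.7). Here $x_*$ is the point where the translated rod meets the plane $x\cdot e=0$, and $\xi=\xi_k$. Let $\mathcal P$ be the set of positions obtained for
$$|z|\le\varepsilon\varrho,\qquad\|\xi_k\|\le m^{-1/20}\quad\text{for all }k.$$
It is a compact convex set of configurations. Each point lies within $Cm^{-1/2}$ of its position for $\xi_k=0$.

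To choose the numbers $\kappa_j$, cut the part of the rod inside $\Omega$ into $\lfloor\sqrt m\rfloor$ equal segments. In a segment of mass $\mu$, set $\kappa_j=1$ for exactly $\lfloor|\mu|/\gamma\rfloor$ of its indices, all with $-(-1)^j$ of the sign of $\mu$. This is possible because only $O(\sqrt m/\log m)$ indices are needed. The choice does not depend on $z$ or $\xi$. Then
$$\mu_k^m:=\sum_{j=1}^mc_{k,j}\delta_{x_{k,j}}=c\sum_{j=1}^m(-1)^j\delta_{x_{k,j}}+\bar\mu_k^m .$$
The measure $\bar\mu_k^m$ has bounded total variation. It is obtained from $\mu_k^z$ by moving mass a distance $O(m^{-1/2})$ and making a rounding error of total size $O(\gamma\sqrt m)$. Pairing consecutive points in the alternating sum, we get, for every function $\varphi$ on the tube,
$$\Big|\int\varphi\,d(\mu_k^m-\mu_k^z)\Big|\le C\big(cm^{1/4}+m^{-3/8}+\gamma\sqrt m\big)\|\varphi\|_{C^{0,3/4}}=o(1)\|\varphi\|_{C^{0,3/4}} . \tag{3.9}$$

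*Step 3: proof of (i).* The continuity of $p\mapsto G(\cdot,p)$ gives $\|G\bar\mu_k^m-G\mu_k^z\|_\sigma\to0$, uniformly on $\mathcal P$. To treat the alternating part, put $\omega_j=(1+m|x-x_{k,j}|)^{-1}$, so that $\sum_j\omega_j\le C\log m$. Pairing consecutive points and using Hölder's inequality,
$$\Big|\sum_j(-1)^jG(x,x_{k,j})\Big|^\sigma\le C\Big(\sum_j\frac{\omega_j}{|x-x_{k,j}|}\Big)^\sigma\le C(\log m)^{\sigma-1}\sum_j\frac{\omega_j}{|x-x_{k,j}|^\sigma}.$$
Each term of the last sum has integral at most $Cm^{\sigma-3}\log m$. The potential of the alternating part therefore has $L^\sigma$ norm at most
$$Ccm^{1-2/\sigma}\log m\le Cm^{3/5-2/\sigma}\log^2m ,$$
which tends to zero. Together with (3.8), this proves (i).

*Step 4: proof of (ii).* Define $W_k^m$ like $W_k$, with $\mu_l^m$ in place of $\mu_l^z$ for every $l$. The image formula for $G_k$ gives
$$\mathcal F^0_{k,j}=\mathcal I_{k,j}+c_{k,j}\nabla W_k^m(x_{k,j}).$$
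On tube $k$ the function $W_k$ is bounded in $C^{1,3/4}$, and $W_k^m-W_k\to0$ in $C^2$ by (3.9). Let $\mathcal F$ be as in (ii). Using (3.9) again and the last assertion of Lemma 5, we obtain, uniformly,
$$|\mathcal F_{k,j}-\mathcal I_{k,j}|\le Cc,\qquad\Pi_k\sum_j\mathcal F_{k,j}=\Theta_k(z,h)+o(1). \tag{3.10}$$

In the affine coordinates $(z,\xi)$, we define $\mathcal J$ by letting $\mathbf x-\mathcal J\mathcal F$ be the point
$$z'=z-\mathcal J_0\Big(\Pi_k\sum_j\mathcal F_{k,j}\Big)_k,\qquad\xi_k'=\xi_k-2c^{-2}m^{-2}\mathcal B^{-1}\mathcal F_k .$$
If $\mathcal J\mathcal F=0$, each $\mathcal F_k$ annihilates both $\Xi$ and the transverse constants, so $\mathcal F=0$.

By (3.8) and (3.10), $|z'|\le\varepsilon\varrho$ for large $m$. Also $\|\mathcal F_k-\mathcal I_k\|_{\Xi'}\le Ccm^{3/2}$, so Lemma 5 yields
$$\|\xi_k'\|\le C\big(m^{-1/10}\log m+c^{-1}m^{-1/2}\big)\le m^{-1/20}.$$
This proves (ii). □

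### 3.3. Construction of the nonlinearity

Call $y\in Y$ *regular for $g$* if $A+g'(y)$ is injective on $Y$. This operator is then an isomorphism onto $L^2(\Omega)$.

**Lemma 6.** *If $g$ is smooth and $g'(0)=0$, the functions that are regular for $g$ are dense in $Y$.*

*Proof.* Let $y\in Y$. If $g''(y)\equiv0$, then $g'(y)\equiv0$ and $y$ is regular. Otherwise choose $\chi\in C_c^\infty(\Omega)$ such that $\chi g''(y)$ is nonnegative and not identically zero.

Suppose that for every small $\tau>0$ the operator $A+g'(y+\tau\chi)$ has a kernel element $z_\tau$ with $\|z_\tau\|_2=1$. A subsequence converges in $L^2$ to a nonzero kernel element $z_0$ of $A+g'(y)$. By symmetry of the operators,
$$\int(g'(y+\tau\chi)-g'(y))z_\tau z_0=0.$$
Dividing by $\tau$ and passing to the limit gives $\int\chi g''(y)z_0^2=0$, so $z_0$ vanishes on an open set. This contradicts unique continuation for the Laplacian with a bounded potential in a connected domain [8]. □

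**Lemma 7.** *Let $g\in C_c^\infty(\mathbb R)$ with $g'(0)=0$, let $y_0\in L^\sigma(\Omega)$, and let $\varepsilon,M_0>0$. For all large even $m$ the following holds. For every $u$ with $\|u\|_\infty\le M_0$ there is $y\in Y$ such that*
$$\|y-y_0\|_\sigma<\varepsilon,\qquad\|-\Delta y+g(y)+\psi_m(y)-u\|_2<\varepsilon .$$
*If $\Omega$ is the cube, $y$ can be chosen so that the last norm is zero.*

*Proof.* By Lemma 6 we may assume that $y_0\in Y$ is regular for $g$. Put $\Sigma_0=y_0+A^{-1}g(y_0)$ and consider the equation
$$v+A^{-1}g(\Sigma+v)=0,\qquad\Sigma\in L^\sigma(\Omega),\quad v\in C(\bar\Omega).$$
It holds at $(\Sigma_0,y_0-\Sigma_0)$. Its left side and the derivative in $v$ are continuous, since $g$ and $g'$ are Lipschitz and $A^{-1}$ maps $L^2$ into $C(\bar\Omega)$. At that point the derivative is $I+A^{-1}g'(y_0)$, which is invertible. The implicit function theorem gives $\eta>0$ and a continuous solution $v=\mathcal V(\Sigma)$, defined for $\|\Sigma-\Sigma_0\|_\sigma\le3\eta$, such that
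$$\|\Sigma+\mathcal V(\Sigma)-y_0\|_\sigma<\varepsilon .$$

The set $\{\Sigma_0-A^{-1}u:\|u\|_\infty\le M_0\}$ is covered by finitely many balls of radius $\eta$ in $L^\sigma$. It is enough to treat the controls corresponding to one ball, with center $S_0$. Put $M=M_0+\|g\|_\infty$.

In the cube, take $\mathcal P$ and $\mathcal J$ from Theorem 3. In a $C^2$ domain, choose $\sum Q_\nu G(\cdot,p_\nu)$ within $\eta/2$ of $S_0$, with distinct $p_\nu$. Place the charge $c\operatorname{sign}Q_\nu$ at each of the points $p_\nu+je_1/m$, $1\le j\le|Q_\nu|/c$. Let $\mathcal P$ consist of this single configuration, and let $\mathcal J=0$. Since $c\to0$ and $cm\to\infty$, properties (i) and (ii) of Theorem 3 hold in this case as well.

For $(\mathbf x,f)\in\mathcal P\times\mathcal Q$ and large $m$, Lemma 3(i) gives $\|S-S_0\|_\sigma\le2\eta$. We may therefore define
$$h=A^{-1}u+\mathcal V(S+A^{-1}u).$$
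Then $-\Delta h=u-g(S+h)$, so $h\in X_M$, and $h$ depends continuously on $(\mathbf x,f)$. By Lemma 3 and property (ii) of Theorem 3, the map
$$(\mathbf x,f)\mapsto(\mathbf x-\mathcal J\mathcal F,\,T)$$
is continuous from $\mathcal P\times\mathcal Q$ into itself and has relatively compact range. The lower bound required on $m$ does not depend on $u$.

Schauder's theorem gives a fixed point. There $y=S+h$ satisfies $\|y-y_0\|_\sigma<\varepsilon$ and, by Lemma 3(iii),
$$\|-\Delta y+g(y)+\psi_m(y)-u\|_2\le\Lambda^{-1}\max_a|\mathcal F_a|\le m^C\Lambda^{-1}.$$
In the cube $\mathcal J$ is injective, so $\mathcal F=0$ and the equation holds exactly. □

*Proof of Theorem 2.* Let $(y_k)$ be a dense sequence in $L^\sigma(\Omega)$. Starting from $g_0=0$, we define $g_k=g_{k-1}+\psi_{m_k}$, where $m_k$ is so large that Lemma 7 applies with
$$g=g_{k-1},\qquad y_0=y_k,\qquad\varepsilon=1/k,\qquad M_0=k .$$
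Since $g_k$ is bounded, all functions $y$ produced at step $k$ satisfy a common bound $\|y\|_\infty\le t_k$. We may take $t_0=1$ and $t_k\ge t_{k-1}+1$, with $g_k$ supported in $[-t_k,t_k]$. At each step we also require that $\psi_{m_k}$ vanish on $[-t_{k-1},t_{k-1}]$, which holds for large $m_k$.

The locally finite sum $\phi=\sum_k\psi_{m_k}$ is odd and smooth, vanishes on $[-1,1]$, and equals $g_k$ on $[-t_k,t_k]$. At each point at most one term is nonzero, so $\phi$ satisfies (3.3) with $2C$ in place of $C$. Let $\phi_1$ be the odd function with $\phi_1(t)=\max_{[0,t]}\phi$ for $t\ge0$, and let $\phi_2=\phi-\phi_1$. Then (2.2) and (3.1) hold.

In the cube, a bounded control $u$ has a state within $1/k$ of $y_k$ for every $k\ge\|u\|_\infty$. This proves (ii).

For either kind of domain, the construction shows that the pairs $(y,u)$ satisfying (2.1) are dense in $L^\sigma\times L^2$. Given a nonempty open set $\mathcal O\subset L^\sigma(\Omega)$, consider the controls that have a state in $\mathcal O$ which is regular for $\phi$. They form an open set by the inverse function theorem, and a dense set by Lemma 6. Let $\mathcal O$ run through a countable basis. Baire's theorem then gives (i). □

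## 4. Applications

In this section $2\le\sigma<3$ and $\phi$ is the function of Theorem 2. We show that the value of (P) can be computed by discarding the state equation.

**Theorem 4.** *Let $Y_{ad}=\mathcal C\cap C_0(\Omega)$, where $\mathcal C\subset L^\sigma(\Omega)$ is closed and convex with nonempty interior. Assume one of the following:*

*(i) $K$ has nonempty interior in $L^2(\Omega)$;*

*(ii) $\Omega$ is the cube and $K\cap L^\infty(\Omega)$ is dense in $K$.*

*Let $\bar y$ be the point of $\mathcal C$ nearest to $y_d$, and let $\bar u$ be the element of least norm in $K$. Then (P) is feasible and*
$$\inf(\mathrm P)=\frac1\sigma\|\bar y-y_d\|_\sigma^\sigma+\frac N2\|\bar u\|_2^2 .$$
*There is no solution if $\bar y\notin Y$. When $N>0$, a solution exists if and only if $\bar y\in\mathcal S(\bar u)$.*

*Proof.* A convex set with nonempty interior is contained in the closure of its interior. By Theorem 2, under either assumption the controls of $K$ whose states are dense in $L^\sigma$ form a dense subset of $K$. Hence the feasible pairs are dense in $\mathcal C\times K$. The value of (P) follows from the continuity of $J$. By strict convexity, any minimizer of $J$ on $\mathcal C\times K$ has first component $\bar y$, and has second component $\bar u$ if $N>0$. □

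**EXAMPLE 1.** Take no state constraint and $K=L^2(\Omega)$. In the cube we may also take $K=\{u\ge0\}$, $K=\{|u|\le1\}$ or $K=\{0\}$. The value of (P) is zero for every target. It is not attained if $y_d\notin Y$. When $N>0$ it is not attained for any $y_d$ with $0<\|y_d\|_\infty\le1$ either, since $\phi$ vanishes on $[-1,1]$ and the only harmonic function in $Y$ is zero. Thus neither smoothness nor smallness of the target restores existence.

**EXAMPLE 2.** Consider problem (P2) of [3], whose state constraint is $\int_\Omega|y|\,dx\le\delta$ with $\delta>0$. Let $K$ be as in Theorem 4 and let $y_d=1$. By Jensen's inequality, $\bar y$ is the constant $\min(1,\delta/|\Omega|)$, which does not belong to $Y$. The problem is feasible and has no solution, whatever the values of $\delta$ and $N$.

For $N>0$, these examples satisfy every hypothesis of [3, Theorem 1] except the bound on $\phi_2$. For the Laplacian in dimension three and $2\le\sigma<3$, the exponent $\sigma/2$ in that theorem can therefore be replaced by every number smaller than $1+2\sigma/3$, and by no number larger than $1+2\sigma/3$.
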